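# Global Guarantees for Deep Generative Priors: Beyond Gaussian Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider compressed sensing with a deep ReLU generative prior whose weights are independent, centered and sub-Gaussian, but may be discrete or skewed. We show that the least-squares landscape, including its gradients, is asymptotically determined by the law of the first layer alone. The benign landscape known for Gaussian weights persists if and only if that law gives positive mass to every wedge. Uniform and truncated normal weights satisfy this condition, quantized weights never do, and some two-valued weights create spurious local minima at all large widths. We also give a polynomial-time algorithm that recovers the signal approximately for every such law. It converges geometrically whenever the latent code is stably identifiable, as it is for Rademacher weights. The widths and the number of measurements need only be linear in the latent dimension, up to logarithms and a polynomial in the depth.

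## 1. Introduction

A ReLU generative prior with $L$ layers is a map $G:\mathbb R^k\to\mathbb R^{n_L}$ whose range models a class of signals, such as images. Given *widths* $n_0=k,n_1,\dots,n_L$ and *weight* matrices $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$, it is defined by
$$
G_0(x)=x,\qquad G_\ell(x)=\sigma\big(W_\ell G_{\ell-1}(x)\big),\qquad G=G_L,
$$
where $\sigma(t)=\max(t,0)$ acts on each coordinate. In compressed sensing one observes $Y=AG(x_*)+e$, where $A\in\mathbb R^{m\times n_L}$ is known and $e$ is noise. The *latent code* $x_*$ is estimated by minimizing
$$
f(x)=\tfrac12\|AG(x)-Y\|^2 .
$$
Bora et al. (2017) showed that a global minimizer recovers the signal from about $kL$ random measurements, up to logarithms. However, $f$ is not convex, and inverting $G$ is NP-hard for worst-case weights (Lei et al., 2019). Hand and Voroninski (2018) proved that for an expansive network with Gaussian weights, $f$ has a descent direction everywhere outside small neighborhoods of $x_*$ and of one negative multiple of $x_*$. Huang et al. (2021) used lower bounds on the subgradients to turn this into a convergent algorithm.

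The survey of Scarlett et al. (2022) identifies expansivity and Gaussianity as the two main assumptions of this theory. The first has been progressively removed; see Table 1. This paper addresses the second. The question is natural because networks are commonly initialized with uniform or truncated normal weights, and are often stored with weights that take only a few values.

| Source | Weights | Widths | Conclusion |
|---|---|---|---|
| Hand and Voroninski (2018) | Gaussian | $n_\ell\gtrsim n_{\ell-1}\log n_{\ell-1}$ | Landscape |
| Huang et al. (2021) | Gaussian | $n_\ell\gtrsim n_{\ell-1}\log n_{\ell-1}$ | Recovery |
| Daskalakis et al. (2020) | Gaussian | $n_\ell\gtrsim n_{\ell-1}$ | Landscape, recovery |
| Joshi et al. (2021) | Gaussian | $n_\ell\gtrsim C^\ell k$, up to logarithms | Inversion of $G$ |
| Cocola (2022) | Gaussian | $n_\ell\gtrsim k$, up to logarithms | Recovery |
| Theorems 1.1 and 1.4 | Sub-Gaussian | $n_\ell\gtrsim k$, up to logarithms | Landscape criterion, recovery |

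*Table 1. Global guarantees for random ReLU priors. The symbol $\gtrsim$ hides polynomial factors in the depth and, in the last row, the constants of the weight law defined at (1.3).*

The existing landscape results rest on the *weight distribution condition* (WDC), or on its range-restricted version due to Cocola (2022). Both require the matrix $M(x,z)$ defined at (1.2) to be very close to its Gaussian value. Increasing the width does not help with this. If $x$ and $z$ are the first two coordinate vectors, the $(1,2)$ entry of $M(x,z)$ is $1/\pi$ for Gaussian weights, $3/8$ for uniform weights and $1/2$ for Rademacher weights.

There is also a literature on Gaussian limits of networks with general weights, including Hanin (2023), Balasubramanian and Ross (2025), Celli (2026) and Giovagnini et al. (2026). It concerns the distribution of the network's outputs. Here we must control the Jacobian, which is discontinuous, uniformly over a latent space whose dimension may be proportional to the widths.

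### 1.1 Main results

Fix $K\geq1$. Call a random vector $w$ *standard* if it is centered, has identity covariance, and satisfies $\|\langle w,\xi\rangle\|_{\psi_2}\le K$ for all unit vectors $\xi$. We assume throughout that $k,L\ge2$, that $n_\ell\ge k$, and that:

- the rows of the matrices $\sqrt{n_\ell/2}\,W_\ell$ and $\sqrt m\,A$ are independent standard vectors;
- the rows of $\sqrt{n_1/2}\,W_1$ have a common law $\nu$;
- for $\ell\ge2$, the entries of $W_\ell$ are independent.

The sizes enter through
$$
H=k\sum_{\ell=1}^L\log\frac{\mathrm e\,n_\ell}{k},\qquad n=\min\{n_1,\dots,n_L,m\},\qquad \varepsilon=L^{3/2}\Big(\frac Hn\Big)^{1/16}. \tag{1.1}
$$
For $w\sim\nu$ and nonzero $x,z\in\mathbb R^k$, put
$$
M(x,z)=2\,\mathbb E\big[ww^{\top}\mathbb 1\{\langle w,x\rangle>0,\ \langle w,z\rangle>0\}\big], \tag{1.2}
$$
$$
N(x)=\big(2\,\mathbb E\,\sigma(\langle w,x\rangle)^2\big)^{1/2},\qquad \rho(x,z)=\frac{x^\top M(x,z)z}{N(x)N(z)}\in[0,1].
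$$
Let $\kappa(\cos\theta)=\{(\pi-\theta)\cos\theta+\sin\theta\}/\pi$ be the arc-cosine kernel of Cho and Saul (2009), and let $\Phi$ be its $(L-1)$-fold composition.

The law $\nu$ satisfies the *wedge condition* if
$$
\mathbb P(\langle w,x\rangle>0,\ \langle w,z\rangle>0)>0\quad\text{for all linearly independent }x,z. \tag{W}
$$
Our bounds involve two constants of $\nu$. For $\delta\in(0,\pi/2]$, define
$$
\omega(\delta)=\inf_{\substack{\angle(x,z)\le\pi-\delta\\ \xi\in\operatorname{span}(x,z),\ \|\xi\|=1}}\xi^\top M(x,z)\xi,
\qquad
\lambda=\operatorname*{ess\,inf}_{x\in\mathbb R^k}\lambda_{\min}\big(M(x,x)\big). \tag{1.3}
$$
By Proposition 1.5 below, (W) holds exactly when $\omega(\delta)>0$ for every $\delta$.

In the following statements, $\mathtt c$ and $\mathtt C$ are positive constants depending only on $K$, and we assume $\varepsilon\le\mathtt c$. The conclusions hold on a single event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\mathrm e^{-H}$, simultaneously for all $x_*\ne0$ and all $e$. We write $\partial f$ for the Clarke subdifferential.

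**Theorem 1.1.** *Let $t_*=\Phi(0)N(x_*)/N(-x_*)$. On $\mathcal E$, the following hold for all $\delta\in(0,\pi/2]$, $x\ne0$ and $g\in\partial f(x)$.*

*(i) If $\angle(x,x_*)<\pi-\delta$ and $\varepsilon\le\mathtt c\,\omega(\delta)^2L^{-4}$, then*
$$
\|g\|\ge\mathtt c\,\omega(\delta)L^{-3}\|x-x_*\|-\mathtt C\|e\|.
$$

*(ii) If $\angle(x,x_*)\ge\pi-\delta$, then*
$$
\|g\|\ge\mathtt c\,\|x+t_*x_*\|-\mathtt C(\delta+\varepsilon)\|x_*\|-\mathtt C\|e\|.
$$

*(iii) Conversely, suppose that (W) fails. Then there are linearly independent $x_*$ and $x^\circ$, depending only on $\nu$ and $L$, such that for $e=0$ every element of $\partial f(x^\circ)$ has norm at most $\mathtt C\varepsilon\|x_*\|$.*

Fix $k$, $L$ and $\nu$, and let $e=0$. Call the landscape *benign* if, for every $x_*$ and every compact set disjoint from the line $\mathbb Rx_*$, the subgradients on that set stay bounded away from zero with probability tending to one as $\varepsilon\to0$. The theorem shows that **the landscape is benign if and only if (W) holds**. In that case the ordinary subgradient flow succeeds after one line search.

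**Corollary 1.2.** *Suppose that $e=0$, $0<\delta\le\mathtt c\,\omega(\pi/4)$ and $\varepsilon\le\mathtt c\,\omega(\delta)^2L^{-4}$. Let $x(0)$ minimize $f$ on an arbitrary line through the origin. On $\mathcal E$, every solution of $\dot x\in-\partial f(x)$ started at $x(0)$ converges to $x_*$, and*
$$
f(x(t))\le f(x(0))\exp\big(-\mathtt c\,\omega(\delta)^2L^{-6}t\big).
$$

Without (W) there can be true local minima, and the sign flip used by Huang et al. (2021) need not escape them.

**Theorem 1.3.** *Let $k\ge3$, and let $\nu$ have independent coordinates equal to $\sqrt3$ with probability $1/4$ and to $-1/\sqrt3$ otherwise. Let $x_*=(-1,0,\dots,0)$ and $e=0$. There are $\varepsilon_0,b_0>0$, depending only on $k$, $L$ and $K$, such that if $\varepsilon\le\varepsilon_0$, then on $\mathcal E$ the function $f$ has a local minimizer $\hat x$ with*
$$
\langle\hat x,x_*\rangle>0\qquad\text{and}\qquad f(-\hat x)>f(\hat x)\ge b_0 .
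$$

Efficient recovery does not require a benign landscape. To describe the algorithm, set $u_1(x)=G_1(x)/\|x\|$ for $x\ne0$, and $u_1(0)=n_1^{-1/2}(1,\dots,1)$. For $\ell\ge2$, let
$$
u_\ell(x)=\sigma(W_\ell u_{\ell-1}(x)),\qquad D_\ell(x)=\operatorname{diag}\mathbb 1\{W_\ell u_{\ell-1}(x)>0\},
$$
$$
P_\ell(x)=D_\ell(x)W_\ell\cdots D_2(x)W_2,
$$
and put $P_1=I$ and $P=P_L$. Write $T(x)=W_1^\top\sigma(W_1x)$. Starting from $x_0=0$, let $x_{t+1}$ be any solution of
$$
T(x_{t+1})=T(x_t)+W_1^\top P(x_t)^\top A^\top\big(Y-AG(x_t)\big). \tag{1.4}
$$
The last term is computed by backpropagation with the first layer's activation pattern omitted. Solving $T(x)=p$ amounts to minimizing the smooth convex function $\frac12\|\sigma(W_1x)\|^2-\langle p,x\rangle$ on $\mathbb R^k$.

**Theorem 1.4.** *Let $\tau=L^3(\varepsilon+\|e\|/\|x_*\|)$. On $\mathcal E$, equation (1.4) always has a solution, and the following hold.*

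*(i) For every $\nu$, if $\tau\le\mathtt c$, then $\hat x=x_1\|Y\|/\|AG(x_1)\|$ satisfies*
$$
\|G(\hat x)-G(x_*)\|\le\mathtt C\sqrt\tau\,\|G(x_*)\|.
$$

*(ii) If $\tau\le\mathtt c\,\lambda^3L^{-2}$, then for all $t\ge2$,*
$$
\|x_t-x_*\|\le2^{-t}\|x_*\|+\mathtt C\|e\|/\lambda .
$$

For the usual weight laws, the relevant constants do not deteriorate with the latent dimension.

**Proposition 1.5.**

*(a) Condition (W) holds if and only if $\omega(\delta)>0$ for all $\delta$. It fails whenever $\nu$ has finite support.*

*(b) If $\nu=\mu^{\otimes k}$ and the support of $\mu$ contains a neighborhood of $0$, then $\omega(\delta)$ has a positive lower bound depending only on $\mu$ and $\delta$.*

*(c) If $\nu$ is log-concave, then $\omega(\delta)\ge c\delta^3$ for an absolute constant $c>0$.*

*(d) We always have $\lambda\ge\omega(\pi/2)$. If $\nu$ is symmetric about the origin, then $\lambda=1$.*

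**Remark 1.6.** The inequality $\varepsilon\le\varepsilon_0$ reads $n\ge L^{24}\varepsilon_0^{-16}H$. Consider Theorem 1.1 with fixed $\delta$ and a law as in (b) or (c), or Theorem 1.4 with one of those laws or any symmetric law. In these cases it suffices that all widths and $m$ exceed $\operatorname{poly}(L)\,k\log(\mathrm e\max_\ell n_\ell/k)$. The widths may increase or decrease from layer to layer. We have not optimized the exponents.

**Remark 1.7.** Positivity of $\lambda$ is a quantitative form of the injectivity criterion of Puthawala et al. (2022), and it is necessary for stable recovery of the code. If $\lambda=0$, then Lemma 2.1(a) and (2.7) give a point where the Jacobian of $AG$ has a singular value of order at most $\sqrt\varepsilon$. No estimator can then have error $O(\|e\|)$ uniformly in the widths. For such laws we prove only approximate recovery of the signal.

**Remark 1.8.** Each step of (1.4) uses one forward pass, one backward pass and one convex minimization. In case (ii), that minimization has condition number $O(1/\lambda)$. It need not be exact, because a residual in (1.4) enters the proof in the same way as the noise.

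The proofs rest on a difference between the first layer and the others. A latent code may be sparse, so no central limit theorem applies to the first layer. After that layer, every activation vector and every tangent vector is spread over many coordinates, uniformly in the code. The later layers therefore act on these vectors as Gaussian layers would. The limiting gradient then splits into a radial term and a positive multiple of the gradient for fitting a *single* ReLU neuron to data with law $\nu$. The wedge condition and the iteration (1.4) both come from that one-neuron problem.

## 2. The proofs

We condition on the earlier layers and take a union bound over their linear pieces, as in Joshi et al. (2021) and Cocola (2022). Within a layer, we compare with Gaussian weights using three-times differentiable test functions and then smooth. Balasubramanian and Ross (2025) use this device for finite-dimensional distributions to avoid any lower bound on the covariance. That feature is needed here because two activation vectors can be arbitrarily close to parallel. The two auxiliary estimates, Lemmas 2.6 and 2.7, are proved in Section 2.5.

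Constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $K$. Put $\eta=(H/n)^{1/8}$, so that $\varepsilon=L\sqrt{L\eta}$. By positive homogeneity we take $\|x_*\|=1$.

We use three elementary facts. First, for some $c_0\in(0,1/2]$ depending only on $K$,
$$
2c_0\|x\|\le N(x)\le\sqrt2\|x\|,\qquad |N(x)-N(z)|\le\sqrt2\|x-z\|. \tag{2.1}
$$
For the lower bound, let $X=\langle w,x\rangle$ with $\|x\|=1$. Centering gives $\mathbb E\sigma(X)=\mathbb E|X|/2$, and Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^4)^{-1/2}$. Second, nonzero vectors satisfy
$$
\angle(u,v)\le\pi\|u-v\|/\|v\|. \tag{2.2}
$$
Third, as in the one-neuron analysis of Yehudai and Shamir (2020),
$$
(s-\sigma(t))(s-t)\ge\mathbb 1\{t>0\}(s-t)^2\qquad\text{for }s\ge0,\ t\in\mathbb R. \tag{2.3}
$$

Let $D_1(x)=\operatorname{diag}\mathbb 1\{W_1x>0\}$ and $J(x)=P(x)D_1(x)W_1$, so that $G(x)=J(x)x$. For $x\neq0$, once $D_1(x),\dots,D_{\ell-1}(x)$ are given, $D_\ell(x)$ records which of $n_\ell$ fixed linear forms are positive at $x$. By Sauer's lemma it takes at most $(\mathrm en_\ell/k)^k$ values. The full pattern $(D_1(x),\dots,D_L(x))$ therefore takes at most $\mathrm e^H$ values on $\mathbb R^k\setminus\{0\}$.

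Each pattern occurs on a set cut out by finitely many linear inequalities. Hence almost every $x$ is *regular*, meaning that the pattern is constant near $x$. At regular points,
$$
\nabla f(x)=J(x)^\top A^\top(AG(x)-Y).
$$
The set $\partial f(x)$ is the convex hull of the limits of such gradients (Clarke, 1983, Theorem 2.5.1). The pattern is also piecewise constant along any segment, so
$$
G(x)-G(z)=\int_0^1J\big(z+t(x-z)\big)(x-z)\,dt. \tag{2.4}
$$
The same formula holds for $G_1$, with $D_1W_1$ in place of $J$.

### 2.1 Error in a single layer

For a Gaussian vector $Z\sim\mathcal N(0,I)$, define
$$
Q(u,v)=2\,\mathbb E\big[ZZ^\top\mathbb 1\{\langle Z,u\rangle>0,\ \langle Z,v\rangle>0\}\big].
$$
Let $\theta=\angle(u,v)$. Integration in polar coordinates gives $Q=(1-\theta/\pi)I+\pi^{-1}\sin\theta\,R$, where $R$ exchanges the unit vectors along $u$ and $v$ and vanishes on their orthogonal complement (Hand and Voroninski, 2018). In particular,
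$$
\|Q(u,v)-I\|\le\theta,\qquad Q(u,v)v=\Big(1-\frac\theta\pi\Big)v+\frac{\sin\theta}{\pi}\frac{\|v\|}{\|u\|}u. \tag{2.5}
$$

We next list the vectors on which each layer must act like $Q$. Let $\mathcal J_1$ consist of $W_1$, all matrices $D_1(x)W_1$, and the $n_1\times k$ matrix whose first column is $u_1(0)$ and whose other columns vanish. Put
$$
\mathcal J_\ell=\{P_\ell(x)B:x\in\mathbb R^k,\ B\in\mathcal J_1\},\qquad \mathcal S_\ell=\{B\xi:B\in\mathcal J_\ell,\ \|\xi\|\le1\}.
$$
These sets depend only on $W_1,\dots,W_\ell$, and $u_\ell(x)\in\mathcal S_\ell$ for all $x$. Since $H\ge kL\ge4$, we have $|\mathcal J_\ell|\le(\mathrm e^H+1)(\mathrm e^H+2)\le\mathrm e^{3H}$.

**Lemma 2.1.** *There is an event $\mathcal E$ of probability at least $1-\mathrm e^{-H}$ on which the following hold for all $x,z\in\mathbb R^k$.*

*(a) We have $\|W_1\|\le2$ and $\|W_1^\top u_1(0)\|\le C\eta$. If $x,z\ne0$, then*
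$$
\|W_1^\top D_1(x)D_1(z)W_1-M(x,z)\|\le C\eta.
$$

*(b) For $1\le\ell\le L$ and $a\in\mathcal S_\ell$, we have $\|a\|\le3$, $\|a\|_\infty\le C\eta^4$ and $\|u_\ell(x)\|\ge c_0$.*

*(c) For $2\le\ell\le L$ and $a,b\in\mathcal S_{\ell-1}$,*
$$
\big|\langle D_\ell(x)W_\ell a,\,D_\ell(z)W_\ell b\rangle-a^\top Q\big(u_{\ell-1}(x),u_{\ell-1}(z)\big)b\big|\le C\eta.
$$

*(d) For $a,b\in\mathcal S_L$, we have $|\langle Aa,Ab\rangle-\langle a,b\rangle|\le C\eta$.*

*Proof.* Apply Lemma 2.6 to the first layer with $\mathcal J=\{I_k\}$. This gives (a) and the sup-norm bound on $\mathcal S_1$. Together with (2.1), it also gives $\|a\|\le2$ on $\mathcal S_1$ and $\|u_1(x)\|^2\ge4c_0^2-C\eta$.

Condition on $W_1,\dots,W_{\ell-1}$, and suppose that the assertions hold for these layers. Apply Lemma 2.6 to layer $\ell$ with $\mathcal J=\mathcal J_{\ell-1}$. Outside an event of conditional probability at most $\mathrm e^{-2H}$, we obtain two conclusions.

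First, $\|W_\ell a\|_\infty\le C\sqrt{H/n_\ell}\le C\eta^4$ on $\mathcal S_{\ell-1}$. This implies the sup-norm bound on $\mathcal S_\ell$. Its constant uses only the bound $\|a\|\le3$, so it does not grow with $\ell$.

Second, the inner product in (c) is within $C\eta^4$ of its conditional mean. By Lemma 2.7 and (b) at layer $\ell-1$, that mean is within $C\eta$ of $a^\top Qb$. This proves (c), again with a constant independent of $\ell$.

Now use (c) with $z=x$ in layers $2,\dots,\ell$. Since $Q(u,u)=I$,
$$
\big|\|P_\ell(x)a\|^2-\|a\|^2\big|\le CL\eta\qquad\text{for }a\in\mathcal S_1.
$$
As $L\eta\le\varepsilon^2$ is small, the two Euclidean bounds in (b) follow. This completes the induction.

Finally, (d) follows from Lemma 2.6 applied to $A$ with $\mathcal J=\mathcal J_L$. The total failure probability is at most $(L+1)\mathrm e^{-2H}\le\mathrm e^{-H}$. ∎

We work on $\mathcal E$ until the end of Section 2.4. By (b) and (d), the matrices $AJ(x)$ and $AP(x)W_1$ have norm at most $C$. In particular, $AG$ is $C$-Lipschitz.

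### 2.2 Error through the layers

We first record the properties of $\Phi$. The angle estimate in the proof is due to Hand and Voroninski (2018).

**Lemma 2.2.** *For $\rho\in[0,1]$, we have $\max(\rho,1/\pi)\le\Phi(\rho)\le1$ and $L^{-3}\le\Phi'(\rho)\le1$.*

*Proof.* We have $\kappa(0)=1/\pi$, $\kappa(1)=1$ and $\kappa'(\cos\theta)=1-\theta/\pi\in[0,1]$. Hence $\kappa(\rho)\ge\rho$, and all the claims follow except the lower bound on $\Phi'$.

Let $q=q(\theta)=(1+\theta/(3\pi))^{-1}$. By concavity of the sine and Bernoulli's inequality,
$$
\frac d{d\theta}\{1-\cos(q\theta)\}=q^2\sin(q\theta)\ge q^3\sin\theta\ge\Big(1-\frac\theta\pi\Big)\sin\theta=\frac d{d\theta}\{1-\kappa(\cos\theta)\}.
$$
Thus $\arccos\kappa(\cos\theta)\le q\theta$. Define $\bar\theta_1=\arccos\rho\le\pi/2$ and $\cos\bar\theta_{\ell+1}=\kappa(\cos\bar\theta_\ell)$. Induction gives $\bar\theta_\ell\le3\pi/(\ell+5)$, and so
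$$
\Phi'(\rho)=\prod_{\ell=1}^{L-1}\Big(1-\frac{\bar\theta_\ell}\pi\Big)\ge\frac{60}{(L+2)(L+3)(L+4)}\ge L^{-3}.\qquad∎
$$

The next lemma expresses inner products at the output in terms of inner products in the first layer.

**Lemma 2.3.** *Let $x,z\in\mathbb R^k$ and $a,b\in\mathcal S_1$. Put $\rho=\cos\angle(u_1(x),u_1(z))$ and*
$$
s=\langle a,u_1(z)\rangle,\qquad t=\frac{\|u_1(z)\|}{\|u_1(x)\|}\langle a,u_1(x)\rangle.
$$
*Then*
$$
\langle AP(x)a,\,Au_L(z)\rangle=\Phi(\rho)\,t+\Phi'(\rho)(s-\rho t)+O(\varepsilon). \tag{2.6}
$$
*If $x,z\ne0$, then (2.6) also holds with $\rho=\rho(x,z)$, and*
$$
\big|\langle AP(x)a,\,AP(z)b\rangle-\langle a,b\rangle\big|\le C\big(L\angle(x,z)+\varepsilon\big). \tag{2.7}
$$

*Proof.* Let $\theta_\ell=\angle(u_\ell(x),u_\ell(z))$. For either choice of $\rho$, put $\bar\rho_1=\rho$, $\bar\rho_{\ell+1}=\kappa(\bar\rho_\ell)$ and $\bar\theta_\ell=\arccos\bar\rho_\ell$.

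Lemma 2.1(a) gives $\cos\theta_1=\bar\rho_1+O(\eta)$. Parts (b) and (c), together with (2.5), give $\cos\theta_{\ell+1}=\kappa(\cos\theta_\ell)+O(\eta)$. Since $\kappa$ is 1-Lipschitz and $\arccos$ is Hölder continuous of order $1/2$,
$$
|\theta_\ell-\bar\theta_\ell|\le C\sqrt{L\eta}. \tag{2.8}
$$

Define $s_\ell$ and $t_\ell$ in the same way as $s$ and $t$, with $P_\ell(x)a$ and $u_\ell$ in place of $a$ and $u_1$. Both are $O(1)$. Applying Lemma 2.1(c) to the pairs $(x,x)$ and $(z,z)$ gives $t_\ell=t+O(L\eta)$. Applying it to $(x,z)$ gives
$$
s_{\ell+1}=\Big(1-\frac{\theta_\ell}\pi\Big)s_\ell+\frac{\sin\theta_\ell}\pi\,t_\ell+O(\eta).
$$
Use (2.8) and the identity $\pi^{-1}\sin\bar\theta_\ell=\bar\rho_{\ell+1}-\bar\rho_\ell\kappa'(\bar\rho_\ell)$ to rewrite this as
$$
s_{\ell+1}-\bar\rho_{\ell+1}t=\kappa'(\bar\rho_\ell)(s_\ell-\bar\rho_\ell t)+O(\sqrt{L\eta}).
$$
The factors $\kappa'(\bar\rho_\ell)$ lie in $[0,1]$ and have product $\Phi'(\rho)$. Iterating, and then applying Lemma 2.1(d), proves (2.6).

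For (2.7), take $\rho=\cos\theta_1$. We have $\|u_1(x)-u_1(z)\|\le2\angle(x,z)$, so $\theta_1\le C\angle(x,z)$ by (2.2). The sequence $\bar\theta_\ell$ is nonincreasing, so (2.8) gives $\theta_\ell\le C\angle(x,z)+C\sqrt{L\eta}$. By Lemma 2.1(c) and (2.5), the quantity $\langle P_\ell(x)a,P_\ell(z)b\rangle$ changes by at most $C(\theta_\ell+\eta)$ in the next layer. Summing over the layers and applying Lemma 2.1(d) finishes the proof. ∎

For $x\ne0$, we now abbreviate
$$
r=N(x),\qquad r_*=N(x_*),\qquad\rho=\rho(x,x_*),\qquad\tilde x=\frac{\rho r_*}{r}\,x,\qquad\Delta=r-r_*\Phi(\rho).
$$
All of these are continuous in $x$. Define
$$
\Lambda(\rho)=\tfrac12r_*^2\big(1-\Phi(\rho)^2\big),\qquad
h(x)=\frac\Delta r\,M(x,x)x+\Phi'(\rho)\big\{M(x,x)\tilde x-M(x,x_*)x_*\big\}.
$$
These depend on the weight distributions only through $\nu$.

**Corollary 2.4.** *If $x\ne0$ and $e=0$, then*
$$
f(x)=\tfrac12\Delta^2+\Lambda(\rho)+O\big(\varepsilon(\|x\|+1)^2\big). \tag{2.9}
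$$
*If $x$ is regular and $e$ is arbitrary, then*
$$
\|\nabla f(x)-h(x)\|\le E(x):=C\varepsilon(\|x\|+1)+C\|e\|. \tag{2.10}
$$
*If $x\ne0$, $\angle(x,x_*)<\pi$ and $a\in\mathcal S_1$, then*
$$
\big|\langle AP(x)a,\,AG(x)-AG(x_*)\rangle-\langle a,\,G_1(x)-G_1(x_*)\rangle\big|\le C\big(L\angle(x,x_*)+\varepsilon\big)\|x-x_*\|. \tag{2.11}
$$

*Proof.* Take $a=D_1(x)W_1\xi$ in (2.6), where $\xi$ is any unit vector, and use Lemma 2.1(a). For nonzero $x$ and $z$, with $\rho'=\rho(x,z)$, this gives
$$
J(x)^\top A^\top AG(z)=\big\{\Phi(\rho')-\rho'\Phi'(\rho')\big\}\frac{N(z)}{N(x)}M(x,x)x+\Phi'(\rho')M(x,z)z+O(\varepsilon\|z\|).
$$
Subtracting the case $z=x_*$ from the case $z=x$, and using $\|AJ(x)\|\le C$ for the noise, proves (2.10). Taking the inner product with $x$ gives
$$
\langle AG(x),AG(z)\rangle=N(x)N(z)\Phi(\rho')+O(\varepsilon\|x\|\|z\|),
$$
and expanding the square in $f$ proves (2.9).

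For (2.11), write both differences using (2.4) and apply (2.7) under the integral. Every point $z$ of the segment is nonzero and satisfies $\angle(x,z)\le\angle(x,x_*)$. ∎

### 2.3 The landscape

*Proof of Theorem 1.1.* Direct calculation gives $\langle h(x),x\rangle=r\Delta$. By (2.10),
$$
|\langle g,x\rangle-r\Delta|\le E(x)\|x\|
$$
when $x$ is regular and $g=\nabla f(x)$. This inequality is preserved under limits in $(x,g)$ and under convex combinations in $g$. It therefore holds for all $x\ne0$ and $g\in\partial f(x)$. Writing $\gamma=\|g\|+E(x)$ and using (2.1), we obtain
$$
|\Delta|\le C\gamma. \tag{2.12}
$$

*Part (i).* Write $\omega=\omega(\delta)\le2$ and $\xi=\tilde x-x_*$, which lies in $\operatorname{span}(x,x_*)$. By (2.3),
$$
\begin{aligned}
\langle M(x,x)\tilde x-M(x,x_*)x_*,\,\xi\rangle
&=2\,\mathbb E\big[\mathbb 1\{\langle w,x\rangle>0\}\big(\langle w,\tilde x\rangle-\sigma(\langle w,x_*\rangle)\big)\langle w,\xi\rangle\big]\\
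&\ge\xi^\top M(x,x_*)\xi\ \ge\ \omega\|\xi\|^2.
\end{aligned}
$$
Lemma 2.2 and (2.10) now give
$$
\langle g,\xi\rangle\ge\omega L^{-3}\|\xi\|^2-\big(E(x)+C|\Delta|\big)\|\xi\|
$$
at regular points of the open cone $\{\angle(x,x_*)<\pi-\delta\}$. Since $\xi$ is continuous in $x$, the inequality extends as before to all subgradients on that cone. Combined with (2.12), it gives $\|\xi\|\le CL^3\gamma/\omega$.

Next, $r_*(1-\rho)=N(x_*)-N(\tilde x)\le\sqrt2\|\xi\|$. Since $\rho\le\Phi(\rho)\le1$,
$$
\|x-\tilde x\|\le C|r-\rho r_*|\le C|\Delta|+Cr_*(1-\rho)\le C(\gamma+\|\xi\|).
$$
Hence $\|x-x_*\|\le CL^3\gamma/\omega$, which we rewrite as
$$
\|g\|\ge c\,\omega L^{-3}\|x-x_*\|-C\varepsilon(\|x\|+1)-C\|e\|. \tag{2.13}
$$
Let $s=c_1\omega/L<1$, where $c_1$ is a small constant fixed below. If $\|x-x_*\|\ge s$, then $\|x\|+1\le3\|x-x_*\|/s$. For $\mathtt c$ small enough, the middle term of (2.13) is then at most half of the first, and (i) follows.

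Suppose instead that $\|x-x_*\|<s$, and put $d=x-x_*$. We may assume $d\neq 0$. Applying (2.3) to each row of $W_1$, and then Lemma 2.1(a), we get
$$
\langle D_1(x)W_1d,\,G_1(x)-G_1(x_*)\rangle\ge d^\top W_1^\top D_1(x)D_1(x_*)W_1d\ge(\omega-C\eta)\|d\|^2.
$$
Use (2.11) with $a=D_1(x)W_1d/\|d\|$, together with (2.2). This yields
$$
\langle g,d\rangle\ge(\omega-CLs-C\varepsilon)\|d\|^2-C\|e\|\|d\|,
$$
first at regular points and then for all subgradients in the open ball. Choose $c_1$, and then $\mathtt c$, so that the bracket is at least $\omega/2$. This proves (i).

*Part (ii).* The unit vector $v=x/\|x\|$ satisfies $\|v+x_*\|\le\delta$. Since $\sigma(-t)\sigma(t)=0$ and $\sigma$ is 1-Lipschitz, we have $\rho\le C\delta$. Also $N(v)=N(-x_*)+O(\delta)$. By (2.12),
$$
\|x\|=\frac{r_*\Phi(\rho)+\Delta}{N(v)}=t_*+O(\delta+\gamma).
$$
As $t_*\le C$, it follows that $\|x+t_*x_*\|\le C(\delta+\gamma)$. The term $\varepsilon\|x\|$ in $\gamma$ is at most $\varepsilon\|x+t_*x_*\|+C\varepsilon$. Absorbing the first summand into the left side proves (ii).

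*Part (iii).* Choose linearly independent $z$ and $x_*$ for which the probability in (W) is zero. Almost surely, $\langle w,x_*\rangle>0$ then implies $\langle w,z-x_*\rangle<0$. Let $x^\circ$ be the positive multiple of $z-x_*$ with $N(x^\circ)=r_*\Phi(0)$.

As $x\to x^\circ$, dominated convergence gives $M(x,x_*)\to0$. Consequently $\rho$, $\tilde x$ and $\Delta$ tend to zero, and so does $h(x)$. Since $\|x^\circ\|\le C$, the claim follows from (2.10). ∎

**Remark 2.5.** For Rademacher weights there is also a nearly stationary point at an acute angle to the signal. Take $x_*=(1,0,\dots,0)$ and $z=(\frac12,\frac12,0,\dots,0)$. Consider the open cone on which the second coordinate of $x$ exceeds the sum of the absolute values of the others. There $M(x,x)=I$ and $M(x,x_*)x_*=z$. Hence $h(x)\to0$ as $x$ tends to $\sqrt2\,\Phi(2^{-1/2})z$ within this cone. For $e=0$, that point has a subgradient of norm $O(\varepsilon)$.

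*Proof of Corollary 1.2.* The line contains a unit vector $z$ with $\angle(z,x_*)\le\pi/2$. In a plane containing $z$ and $x_*$, consider the open sector of opening $\pi/4$ centered on their bisector. Each $v$ in this sector has inner product at least $\sin(\pi/8)\|v\|$ with both $z$ and $x_*$. The definition of $\omega$ therefore gives $\rho(z,x_*)\ge\rho_0:=c\,\omega(\pi/4)$. Evaluating (2.9) at the positive multiple of $z$ with $\Delta=0$, we get
$$
f(x(0))\le\Lambda(\rho_0)+C\varepsilon.
$$

On the cone $\{\angle(x,x_*)\ge\pi-\delta\}$ we have $\rho\le C\delta\le\rho_0/2$. Since $(\|x\|+1)^2\le C(\Delta^2+1)$, (2.9) gives $f\ge\Lambda(\rho_0/2)-C\varepsilon$ on this cone, and by continuity at the origin. Lemma 2.2 gives
$$
\Lambda(\rho_0/2)-\Lambda(\rho_0)\ge cL^{-3}\rho_0.
$$
This exceeds $2C\varepsilon$, because $\omega(\delta)\le\omega(\pi/4)\le 2$. Thus the sublevel set $\{f\le f(x(0))\}$, which is bounded by (2.9), lies in the region covered by Theorem 1.1(i).

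The function $f$ is locally Lipschitz and semialgebraic. Along any absolutely continuous curve, such a function satisfies $(f\circ x)'=\langle g,\dot x\rangle$ for all $g\in\partial f(x)$ and almost all times (Davis et al., 2020, Theorem 5.8). Hence the flow stays in the sublevel set, and
$$
(f\circ x)'=-\|\dot x\|^2\le-c\,\omega(\delta)^2L^{-6}\|x-x_*\|^2.
$$
Since $f(x)\le C\|x-x_*\|^2$, the decay bound follows. The display also shows that $\int_0^\infty\|x(t)-x_*\|^2dt<\infty$. The velocity is bounded, so $x(t)\to x_*$. ∎

*Proof of Theorem 1.3.* Let $z=(-1,-1,-1,0,\dots,0)$, and let $B$ be the event that the first three coordinates of $w$ are negative. Then $\langle w,z\rangle>0$ on $B$ and $\langle w,z\rangle<0$ off $B$. Since $\nu$ has finite support, the same signs hold for all $x$ in an open cone $U$ containing $z$.

Let $V$ be the subspace on which the first three coordinates are equal, and let $\Pi$ be the orthogonal projection onto $V$. On $B$ we have $w\in V$. Therefore
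$$
f(x)=f(\Pi x)\qquad\text{whenever }x\in U\text{ and }\Pi x\in U. \tag{2.14}
$$

The variable $\sigma(\langle w,x_*\rangle)$ is a constant times the indicator of an event that contains $B$ and has probability $3/4$. For $x\in U\cap V$, the Cauchy–Schwarz inequality gives
$$
\rho(x,x_*)\le\sqrt{\mathbb P(B)/(3/4)}=3/4.
$$
Equality holds exactly when $\langle w,x\rangle$ is constant on $B$, that is, when $x$ is a positive multiple of $z$. The function $\Lambda$ is strictly decreasing. Hence $\frac12\Delta^2+\Lambda(\rho)$ has a unique minimizer $x^\circ$ on $U\cap V$. It is a positive multiple of $z$, and the minimum value is $\Lambda(3/4)>0$.

The variables $\sigma(\langle w,z\rangle)$ and $\sigma(-\langle w,z\rangle)$ are orthogonal. Bessel's inequality thus gives $\rho(-z,x_*)^2\le7/16<9/16$. So $\frac12\Delta^2+\Lambda(\rho)$ is strictly larger at $-x^\circ$ than at $x^\circ$.

Fix a sufficiently small closed ball in $U\cap V$ centered at $x^\circ$. By (2.9), for small $\varepsilon$ the minimum of $f$ on this ball is attained at a relative interior point $\hat x$. This point satisfies the stated inequalities with $b_0=\Lambda(3/4)/2$. By (2.14), it is a local minimizer in $\mathbb R^k$. ∎

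### 2.4 Recovery

The convex function behind (1.4) is the matching loss of Auer et al. (1995), whose gradient is also used in the GLMtron algorithm of Kakade et al. (2011). Joshi et al. (2021) omit the activation patterns of all layers in a Gaussian network. Omitting only the first keeps the dependence on depth polynomial.

*Proof of Theorem 1.4.* Since $\|G_1(x)\|\ge c_0\|x\|$, the function $\frac12\|G_1(x)\|^2-\langle p,x\rangle$ is coercive. So $T(x)=p$ has a solution for every $p$. The identity $\langle T(x),x\rangle=\|G_1(x)\|^2$ and the inequality $(\sigma(s)-\sigma(t))(s-t)\ge(\sigma(s)-\sigma(t))^2$ give
$$
\|x\|\le C\|T(x)\|,\qquad\langle T(x)-T(z),x-z\rangle\ge\|G_1(x)-G_1(z)\|^2. \tag{2.15}
$$

Apply (2.6) with $x=0$, $z=x_*$ and $a=W_1\xi$ for unit vectors $\xi$. Here $s=\langle\xi,T(x_*)\rangle$, and $t=O(\eta)$ by Lemma 2.1(a). Therefore
$$
\|T(x_1)-\alpha T(x_*)\|\le C(\varepsilon+\|e\|)\qquad\text{for some }\alpha\in[L^{-3},1].
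$$
Put $x'=x_1/\alpha$. By homogeneity and (2.15),
$$
\|T(x')-T(x_*)\|\le C\tau,\qquad\|x'\|\le C. \tag{2.16}
$$

*Part (i).* By (2.15) and (2.16), $\|G_1(x')-G_1(x_*)\|^2\le C\tau$. In particular $x'\ne0$. For nonzero $x$ and $z$, taking $a=u_1(x)$ in (2.6) gives
$$
\langle AG(x),AG(z)\rangle=\|G_1(x)\|\|G_1(z)\|\,\Phi\big(\cos\angle(G_1(x),G_1(z))\big)+O(\varepsilon\|x\|\|z\|).
$$
Since $\Phi(\rho)\ge\rho$ and $\Phi(1)=1$, it follows that
$$
\|AG(x')-AG(x_*)\|^2\le\|G_1(x')-G_1(x_*)\|^2+C\varepsilon\le C\tau.
$$
By Lemma 2.1(d), the same bound holds without $A$. Both $\|G(x_*)\|$ and $\|AG(x_*)\|$ lie between $c$ and $C$. Hence $\hat x=(1+O(\sqrt\tau))x'$, and (i) follows by homogeneity.

*Part (ii).* Note that $\lambda\le2$. The map $T$ is Lipschitz, and by Lemma 2.1(a) its Jacobian satisfies $W_1^\top D_1(x)W_1\succeq(\lambda/2)I$ almost everywhere. Integrating along almost every segment and using continuity, we obtain
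$$
\|x-z\|\le(2/\lambda)\|T(x)-T(z)\|\qquad\text{for all }x,z. \tag{2.17}
$$
Let $d_t=\|x_t-x_*\|$ and $\vartheta_t=\angle(x_t,x_*)$. By (2.16), (2.17) and (2.2), we have $x_1\neq0$, $d_1\le C$ and $\vartheta_1\le C\tau/\lambda$.

Equation (1.4) can be written as
$$
T(x_{t+1})-T(x_*)=W_1^\top\big(G_1(x_t)-G_1(x_*)\big)-W_1^\top P(x_t)^\top A^\top\big(AG(x_t)-AG(x_*)-e\big).
$$
Apply (2.11) with $a=W_1\xi$, and then (2.17). Whenever $x_t\ne0$ and $\vartheta_t<\pi$, this gives
$$
d_{t+1}\le\frac{C_1}\lambda\big\{(L\vartheta_t+\varepsilon)d_t+\|e\|\big\}, \tag{2.18}
$$
where we may take $C_1\ge1$.

Put $s=\lambda/(4\pi C_1L)\le1/4$. For $\mathtt c$ small enough, (2.18) gives $d_2\le CL\tau/\lambda^2\le s$. We also have $C_1\varepsilon/\lambda\le1/4$ and $C_1\|e\|/\lambda\le s/2$. If $d_t\le s$, then $\vartheta_t\le\pi s$, and so
$$
d_{t+1}\le\tfrac12d_t+C_1\|e\|/\lambda\le s.
$$
By induction, $d_t\le2^{-t}+2C_1\|e\|/\lambda$ for all $t\ge2$. ∎

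### 2.5 Concentration, smoothing and wedge estimates

The first lemma uses standard facts about nets, symmetrization and sub-Gaussian variables; see Vershynin (2018).

**Lemma 2.6.** *Let $w_1,\dots,w_q$ be independent standard vectors in $\mathbb R^p$, and suppose that $k\le H\le q$. Let $\mathcal J$ be a fixed set of at most $\mathrm e^{3H}$ matrices of size $p\times k$ and norm at most $3$. Put $\mathcal S=\{B\xi:B\in\mathcal J,\ \|\xi\|\le1\}$. With probability at least $1-\mathrm e^{-2H}$, the following hold for all $a,b,u,v\in\mathcal S$.*

*(a) The averages over $i$ of $\langle w_i,a\rangle$ and of $\langle w_i,a\rangle\langle w_i,b\rangle$ are within $C\sqrt{H/q}$ of their means.*

*(b) If also $k\log(\mathrm eq/k)\le H$, then the same is true of the average of*
$$
\langle w_i,a\rangle\langle w_i,b\rangle\,\mathbb 1\{\langle w_i,u\rangle>0,\ \langle w_i,v\rangle>0\},
$$
*and $\max_i|\langle w_i,a\rangle|\le C\sqrt H$.*

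*Proof.* We begin with the average in (b). Fix $B_1,\dots,B_4\in\mathcal J$, and fix $\xi,\xi'$ in a $1/4$-net of the unit sphere of size at most $9^k$. The variables $X_i=\langle w_i,B_1\xi\rangle\langle w_i,B_2\xi'\rangle$ have sub-exponential norm at most $C$. Hence $\mathbb E\cosh(2sX_i)\le\mathrm e^{Cs^2}$ for $0<s\le c$. Put
$$
I_i(x,z)=\mathbb 1\{\langle w_i,B_3x\rangle>0,\ \langle w_i,B_4z\rangle>0\},\qquad S=\sup_{x,z}\Big|\sum_i\big(X_iI_i-\mathbb E[X_iI_i]\big)\Big|.
$$
Given the $w_i$, the vector $(I_i(x,z))_{i\le q}$ takes at most $\mathrm e^{2H}$ values, by Sauer's lemma. Symmetrize with independent random signs, bound the supremum by a sum over these values, and average over the signs. Since $\cosh(2sX_iI_i)\le\cosh(2sX_i)$, this gives
$$
\mathbb E\,\mathrm e^{sS}\le2\mathrm e^{2H}\prod_i\mathbb E\cosh(2sX_i)\le2\mathrm e^{2H+Cs^2q}.
$$
With $s=c\sqrt{H/q}$, Markov's inequality gives $\mathbb P(S>C\sqrt{Hq})\le\mathrm e^{-25H}$ for a large enough $C$.

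There are at most $\mathrm e^{12H}9^{2k}\le\mathrm e^{17H}$ choices of matrices and net points. The norm of a bilinear form is at most twice its maximum absolute value on the net. This proves the claim, with failure probability at most $\mathrm e^{-8H}$.

The quadratic statement in (a) follows in the same way with $I_i=1$, and needs no count of patterns. The two linear statements follow from the sub-Gaussian tail bound and the same net. For the maximum we add a union bound over the $q\le(\mathrm eq/k)^k\le\mathrm e^H$ indices. The four failure probabilities sum to less than $\mathrm e^{-2H}$. ∎

**Lemma 2.7.** *Let $w$ be a standard vector with independent coordinates. Let $a,b,u,v$ have Euclidean norm at most $3$ and sup-norm at most $s\le1$, and suppose that $\|u\|,\|v\|\ge c_0$. Then*
$$
\Big|2\,\mathbb E\big[\langle w,a\rangle\langle w,b\rangle\mathbb 1\{\langle w,u\rangle>0,\ \langle w,v\rangle>0\}\big]-a^\top Q(u,v)b\Big|\le Cs^{1/4}.
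$$

*Proof.* By polarization we may assume $a=b$. For $\beta\in(0,1]$, choose smooth functions $\chi_\pm$ with
$$
0\le\chi_-\le\mathbb 1_{(0,\infty)}\le\chi_+\le1,
$$
which agree outside $[-\beta,\beta]$ and whose $j$th derivatives are $O(\beta^{-j})$ for $j\le3$. Put $F_\pm(t_0,t_1,t_2)=t_0^2\chi_\pm(t_1)\chi_\pm(t_2)$. The third partial derivatives of $F_\pm$ are bounded by $C\beta^{-3}(1+t_0^2)$.

Let $q_j=(a_j,u_j,v_j)\in\mathbb R^3$. Following Lindeberg's method, replace the $w_j$ in $\sum_jw_jq_j$ one at a time by independent $\mathcal N(0,1)$ variables $Z_j$. At step $j$, expand around the sum of the other terms. That sum is independent of $(w_j,Z_j)$, and its first coordinate has second moment at most $9$. The terms of order at most two cancel in expectation. The fifth absolute moments of $w_j$ and $Z_j$ are bounded, so the remainder is at most $C\beta^{-3}\|q_j\|^3$. Thus
$$
\Big|\mathbb EF_\pm\Big(\sum_jw_jq_j\Big)-\mathbb EF_\pm\Big(\sum_jZ_jq_j\Big)\Big|\le C\beta^{-3}\sum_j\|q_j\|^3\le Cs\beta^{-3}.
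$$

On the Gaussian side, decomposing $a$ along $u$ and its orthogonal complement gives
$$
\mathbb E\big[\langle Z,a\rangle^2\mathbb 1\{|\langle Z,u\rangle|\le\beta\}\big]\le C\beta,
$$
and likewise for $v$. The Gaussian mean of $F_+-F_-$ is therefore at most $C\beta$. The integrand of interest lies between $F_-$ and $F_+$, so the total error is at most $C(s\beta^{-3}+\beta)$. Take $\beta=s^{1/4}$. ∎

*Proof of Proposition 1.5.* (a) If (W) fails, then $\omega(\delta)=0$ for small $\delta$. Suppose that (W) holds. The triples $(x,z,\xi)$ of unit vectors that lie in a common two-dimensional subspace and satisfy $\angle(x,z)\le\pi-\delta$ form a compact set. On this set, $\xi^\top M(x,z)\xi$ is lower semicontinuous by Fatou's lemma.

It is also positive. Indeed, in a plane containing the triple, the sector where $\langle\cdot,x\rangle$ and $\langle\cdot,z\rangle$ are positive contains an open subsector that avoids $\xi^\perp$. By (W), the projection of $w$ falls in that subsector with positive probability. Hence $\omega(\delta)>0$.

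If $\nu$ has finite support, its projection onto a plane misses some open sector, so (W) fails.

(b) Suppose the claim is false, and let $w_1,w_2,\dots$ be independent with law $\mu$. Project onto the relevant planes and use orthonormal coordinates in them. We obtain random vectors $V_i=\sum_jw_jp_{ij}$ in $\mathbb R^2$ with $\sum_jp_{ij}p_{ij}^\top=I_2$. We also obtain unit vectors $x_i,z_i,\xi_i\in\mathbb R^2$ with $\angle(x_i,z_i)\le\pi-\delta$, such that
$$
\mathbb E\big[\langle V_i,\xi_i\rangle^2\,\mathbb 1\{\langle V_i,x_i\rangle>0,\ \langle V_i,z_i\rangle>0\}\big]\to0. \tag{2.19}
$$
Order the $p_{ij}$ by decreasing length and pad with zeros, so that $\|p_{ij}\|^2\le2/j$. Along a subsequence, the three unit vectors converge and $p_{ij}\to p_j$ for every $j$.

Choose $j_i\to\infty$ slowly enough that $\sum_{j\le j_i}\|p_{ij}-p_j\|^2\to0$. The sum of the first $j_i$ terms of $V_i$ then converges in $L^2$, and Lyapunov's central limit theorem applies to the rest. Hence $V_i$ converges in law to
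$$
V=\sum_jw_jp_j+Z,
$$
where $Z$ is an independent centered Gaussian vector with covariance $I_2-\sum_jp_jp_j^\top$.

Finitely many of the $p_j$, together with the support of $Z$, span $\mathbb R^2$. The remaining series has $0$ in its support, because each of its terms does and the series converges in $L^2$. So the support of $V$ contains a neighborhood of the origin. The integrand in (2.19) is nonnegative and jointly lower semicontinuous. By the portmanteau theorem, the limit inferior in (2.19) is positive, which is a contradiction.

(c) The projection of $w$ onto any plane is isotropic and log-concave. Every such planar density is at least an absolute constant on the disc of radius $1/9$ about the origin (Lovász and Vempala, 2007, Theorem 5.14). The relevant sector has opening at least $\delta$, and the integral of $\cos^2$ over any interval of length $\delta$ is at least $c\delta^3$.

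(d) Given $x$ and a unit vector $\xi$, choose a nonzero $z\perp x$ with $\xi\in\operatorname{span}(x,z)$. Then
$$
\xi^\top M(x,x)\xi\ge\xi^\top M(x,z)\xi\ge\omega(\pi/2).
$$
By Fubini's theorem, almost every $x$ satisfies $\mathbb P(\langle w,x\rangle=0,\ w\ne0)=0$. For such $x$ we have $M(x,x)+M(-x,-x)=2I$. If $\nu$ is symmetric, the two summands are equal, and so $\lambda=1$. ∎
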